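# Estimate-Then-Optimize Cannot Be Stochastically Improved in Compact Models: A Finite-Sample Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a correctly specified parametric model, estimate-then-optimize (ETO) is known to have stochastically smaller limiting regret than integrated-estimation-optimization (IEO) and sample average approximation (SAA). We ask whether some rule can, in turn, have stochastically smaller regret than ETO at every parameter, for a fixed sample size. We prove that none can if the parameter set is compact and the optimal decision identifies the parameter. The result holds for every sample size and dimension, under quadratic growth of the regret and without differentiability of the likelihood. It follows from an exact inequality: on average over parameters, no rule has a higher chance of near-zero regret than ETO, and each rule pays for the likelihood it gives up. Conversely, the rules whose chance of near-zero regret cannot be raised are exactly the penalized versions of ETO. Neither compactness nor identification can simply be dropped. In particular, for every $N$ there is a convex problem with Gaussian data in which IEO and SAA strictly beat ETO at every parameter, every regret threshold and every sample size from $2$ to $N$.

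## 1. Introduction

A decision maker who minimizes an expected cost from data can fit a model by maximum likelihood and then optimize (ETO), fit the model to the empirical cost (IEO), or minimize the empirical cost directly (SAA). Elmachtoub, Lam, Zhang and Zhao (2023), henceforth ELZZ, compare these approaches through the distribution of the regret. For a well-specified smooth model, they show that $n$ times the regret has limits satisfying
$$\mathbb G^{ETO}\preceq_{st}\mathbb G^{IEO}\preceq_{st}\mathbb G^{SAA}. \tag{1}$$

This paper studies how far (1) can be improved at a fixed sample size. Can another rule be placed to the left of ETO? Can either link be reversed? There are reasons to expect so. Maximum likelihood is biased and overfits. Its mean squared error can be reduced uniformly even for a normal mean in an interval (Kale 1970). In some Gaussian linear models, shrinkage improves its whole error distribution at every parameter (Brown and Hwang 1989).

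Our main finding is that *if the parameter set is compact and the decision identifies the parameter, then no rule has stochastically smaller regret than ETO, at any sample size.* The competing rule may be randomized and may use the cost in any way. The data may be discrete or dependent. The parameter set may be nonconvex, have corners, or be a union of pieces of different dimensions. Identification is already implicit in the assumptions of ELZZ.

The proof attaches to each rule a measure on the parameter set. Locally, this measure governs the chance of near-zero regret. Its total mass is largest for maximum likelihood, so a gain over ETO at some parameters forces a loss at others. The same measure shows that SAA never improves on IEO. A duality argument then shows that the rules with maximal measures are exactly the penalized versions of ETO.

Finally, we extend the result to unbounded models of at most quadratic growth, and give two examples that mark its limits. The first also shows that (1) itself can fail in finite samples.

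## 2. Related Work

### 2.1. Comparisons in Data-Driven Optimization

Hu, Kallus and Mao (2022) compare the rates of ETO and IEO for linear costs. Lam (2021) and Lam and Wang (2026) study whether perturbations of SAA help in large samples. Following ELZZ, Lan et al. (2025) treat local misspecification, and Elmachtoub et al. (2025) compare the regret tails of ETO and IEO up to Berry–Esseen errors. The last is the closest finite-sample result. Our bound has no error term and applies to all rules, but concerns small regret thresholds.

### 2.2. Admissibility under Stochastic Dominance

In estimation theory our question is called universal admissibility (Hwang 1985; see also Manski and Tetenov 2023). Brown and Hwang (1989) prove it for Gaussian least squares with an orthonormal design. They disprove it for other designs in high enough dimension, and in one case in dimension four. Cohen and Kushary (1998) prove it for maximum likelihood in specific constrained models. For a finite parameter set it follows from the Bayes property of maximum likelihood under zero-one loss. We know of no earlier result for general models and costs.

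### 2.3. Normalized Maximum Likelihood

The integral of the maximized likelihood is due to Shtarkov (1987). Rissanen (2012) observes that maximum likelihood maximizes $\int p_{T(\xi)}(\xi)\,d\xi$ over estimators $T$, and proposes this as an optimality criterion. Under smoothness conditions, Suzuki, Fukuzawa and Yamanishi (2024) express the Shtarkov integral through the density of the estimator at the true parameter. We borrow these ideas. Our additions are the link to stochastic dominance of regret, a proof that needs no estimator density, and the converse. Section 6.1 shows that densities alone cannot give our result.

## 3. Methodology and Preliminaries

Let $\Theta\subset\mathbb R^q$ be locally compact, for example open or closed. Feasible decisions form a separable metric space $(\Omega,d)$. In contextual problems, $\Omega$ is a space of policies. For a cost $c$, let $v(w,\theta)=\mathbb E_\theta[c(w,z)]$, and let $w_\theta$ minimize $v(\cdot,\theta)$ over $\Omega$. The *regret* is
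$$R(w,\theta)=v(w,\theta)-v(w_\theta,\theta),$$
which we assume to be Borel.

The sample size is fixed. We write $\xi$ for the whole data set and $p_\theta(\xi)$ for its density with respect to a $\sigma$-finite measure $\nu$. A *rule* is a measurable map $\hat w(\xi)\in\Omega$. Randomized rules are included by appending an independent uniform variable to $\xi$. Put
$$F_\theta(t;\hat w)=P_\theta\big(R(\hat w,\theta)\le t\big).$$

**Definition 1 (Uniform Stochastic Order).** We write $\hat w_1\preceq\hat w_2$ if $F_\theta(t;\hat w_1)\ge F_\theta(t;\hat w_2)$ for all $\theta$ and $t$. Equivalently, $R(\hat w_1,\theta)\preceq_{st}R(\hat w_2,\theta)$ under every $P_\theta$.

### 3.1. Data-Driven Approaches

Let $M=\{w_\theta:\theta\in\Theta\}$ be the set of decisions that the model can produce.

**SAA** minimizes the empirical cost over $\Omega$.

**IEO** minimizes the empirical cost over $M$.

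**ETO** returns $\hat w^{ETO}=w_{\hat\theta}$, where $\hat\theta$ maximizes $p_\theta(\xi)$ over $\Theta$. An *ETO rule* is any rule that has this form almost surely, however ties are broken.

**Penalized ETO** instead maximizes $u(\theta)p_\theta(\xi)$. The *weight* $u:\Theta\to[0,\infty)$ is upper semicontinuous, not identically zero, and independent of the data. Ties may be broken at random.

### 3.2. Notations

We write $B(\theta,r)$ for a closed Euclidean ball, and $H(f)=\int f\,dH$ for a measure $H$. "Almost surely" means under every $P_\theta$. The *Shtarkov integral* of $K\subset\Theta$ is
$$S(K)=\int\sup_{\theta\in K}p_\theta(\xi)\,\nu(d\xi).$$

### 3.3. Basic Conditions

**Assumption 1 (Likelihood).** The map $\theta\mapsto p_\theta(\xi)$ is continuous for every $\xi$, and $S(K)<\infty$ for every compact $K\subset\Theta$.

**Assumption 2 (Regret).** For every $\theta\in\Theta$ there is $a=a(\theta)\in(0,1]$ such that:

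1. $R(w,\theta)\ge a\min\{1,d(w,w_\theta)^2\}$ for all $w\in\Omega$.
2. $R(w_{\theta'},\theta)\le|\theta'-\theta|^2/a$ for all $\theta'\in\Theta\cap B(\theta,a)$.
3. $d(w_{\theta'},w_\theta)\ge a\min\{1,|\theta'-\theta|\}$ for all $\theta'\in\Theta$.

No uniformity in $\theta$ is required. Part 3 says that the decision identifies the parameter. The three parts make $\theta\mapsto w_\theta$ a homeomorphism onto $M$, which is therefore $\sigma$-compact and Borel. When $\hat w(\xi)\in M$, we write $T(\xi)$ for the parameter with $\hat w=w_T$.

**Definition 2 (Hit Measure).** The *hit measure* of a rule $\hat w$ is the measure on $\Theta$ given by
$$H_{\hat w}(A)=\int \mathbf 1\{\hat w(\xi)\in M,\ T(\xi)\in A\}\;p_{T(\xi)}(\xi)\,\nu(d\xi).$$

By Assumption 1 it is finite on compact sets. Its atom at $\theta$ is the probability, under $P_\theta$, of making exactly the optimal decision.

## 4. Main Results

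Assumptions 1 and 2 are in force for the theorems, corollary and lemma of Sections 4 and 5. All proofs are in Appendix B.

### 4.1. ETO versus Arbitrary Rules

Suppose that $S(\Theta)<\infty$ and that a measurable maximizer $\hat\theta$ exists. Both hold when $\Theta$ is compact. Let $Q$ be the probability measure with density $p_{\hat\theta(\xi)}(\xi)/S(\Theta)$, and let $\pi$ be the law of $\hat\theta$ under $Q$. Neither depends on the cost or on the competing rule. We compare a rule with ETO through
$$\rho_{\hat w}(\theta)=\liminf_{t\downarrow0}\frac{F_\theta(t;\hat w)}{F_\theta(t;\hat w^{ETO})}.$$
Lemma 1 below shows that the denominator is positive for all $t>0$, for $\pi$-almost every $\theta$.

**Theorem 1 (Lower bound for arbitrary rules).** *Under these conditions, every rule $\hat w$ satisfies*
$$\int\rho_{\hat w}\,d\pi\;\le\;\mathbb E_Q\!\left[\mathbf 1\{\hat w\in M\}\,\frac{p_T(\xi)}{p_{\hat\theta}(\xi)}\right]\;\le\;1. \tag{2}$$
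*The second inequality is strict unless $\hat w$ is an ETO rule. The first is an equality if $H_{\hat w}\ll\pi$ and $\pi$ has a Lebesgue density.*

**Corollary 1 (ETO cannot be stochastically improved).** *Let $\Theta$ be compact. If $\hat w$ is not an ETO rule, then for a set of $\theta$ of positive $\pi$-measure there are arbitrarily small $t>0$ with*
$$P_\theta\big(R(\hat w,\theta)>t\big)>P_\theta\big(R(\hat w^{ETO},\theta)>t\big).$$
*In particular, if the likelihood has an almost surely unique maximizer, then $\hat w\preceq\hat w^{ETO}$ implies $\hat w=\hat w^{ETO}$ almost surely.*

Inequality (2) also limits local gains. By Markov's inequality, $\rho_{\hat w}\ge k$ can hold only on a set of $\pi$-measure at most $1/k$.

To relate (2) to (1), let $\mathcal I$ be the Fisher information and $\Sigma$ the asymptotic covariance of the IEO parameter. Comparing Gaussian densities at the origin gives
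$$\lim_{t\downarrow0}\frac{\mathbb P(\mathbb G^{IEO}\le t)}{\mathbb P(\mathbb G^{ETO}\le t)}=\det(\mathcal I\Sigma)^{-1/2}.$$
The Cramér–Rao bound makes this at most one. Theorem 1 is an averaged form of that fact, valid for every rule and every sample size.

**Proof outline.** The main step shows that hit measures determine the relative chance of small regret.

**Lemma 1.** *Let $\hat w_1,\hat w_2$ have hit measures $H_1,H_2$. Let $f$ be the density of the absolutely continuous part of $H_1$ with respect to $H_2$. For $H_2$-almost every $\theta$, we have $F_\theta(t;\hat w_2)>0$ for all $t>0$, and*
$$F_\theta(t;\hat w_1)/F_\theta(t;\hat w_2)\to f(\theta)$$
*along some sequence $t\downarrow0$. If $H_2$ has a Lebesgue density, this holds along every such sequence. In all cases, $\hat w_1\preceq\hat w_2$ implies $H_1\ge H_2$.*

There are three difficulties. The measures can be singular, the sublevel sets of the regret are not balls, and a rule can come close to $w_\theta$ without lying in $M$. We handle all three with Besicovitch's differentiation theorem, applied at scales where $H_2$ is doubling. Theorem 1 then follows by comparing total masses.

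**Verifying assumptions.** For i.i.d. data, it suffices to check Assumption 1 for one observation. For Assumption 2, say that a nonnegative function has a *regular minimum* at a point if two conditions hold. Near the point, it lies between two positive multiples of the squared distance. Outside each neighborhood of the point, it is bounded away from zero.

**Proposition 1.** *Suppose that $\theta'\mapsto R(w_{\theta'},\theta)$ has a regular minimum at $\theta$, for every $\theta$.*

*(a) Assumption 2 holds with $\Omega$ replaced by $M$ and $d(w_\theta,w_{\theta'})=|\theta-\theta'|$.*

*(b) If each $R(\cdot,\theta)$ also has a regular minimum at $w_\theta$, then Assumption 2 holds on $\Omega$.*

The first hypothesis follows from Assumptions 1.C and 2.C of ELZZ, or their contextual versions, imposed with each $\theta$ as the truth. Part (a) thus covers all model-based rules in their unconstrained, constrained and contextual settings, on any compact subset of their parameter set. Their Assumptions 1.A and 2.A give part (b).

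### 4.2. IEO versus SAA

The second link of (1) cannot be reversed either. Compactness is not needed here.

**Theorem 2 (SAA cannot improve on IEO).** *Suppose that the likelihood is strictly positive, and that ties are broken so that $\hat w^{IEO}=\hat w^{SAA}$ whenever $\hat w^{SAA}\in M$. If $\hat w^{SAA}\preceq\hat w^{IEO}$, then the two rules agree almost surely.*

### 4.3. Penalized ETO versus Arbitrary Rules

Theorem 1 allows a rule to beat ETO at some parameters. A suitable penalty recovers every such advantage.

**Theorem 3 (Rules with maximal hit measure).** *Let $\Theta$ be compact and the likelihood strictly positive.*

*(a) Let $\tilde w$ be a penalized ETO rule with weight $u$. If $H_{\hat w}\ge H_{\tilde w}$, and in particular if $\hat w\preceq\tilde w$, then $\hat w$ is a penalized ETO rule with weight $u$ and $H_{\hat w}=H_{\tilde w}$.*

*(b) Let $\hat w$ be a rule with $H_{\hat w}\ne0$ that is not a penalized ETO rule. Then there are a penalized ETO rule $\tilde w$ and a constant $\kappa>1$ with*
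$$H_{\tilde w}=\kappa H_{\hat w}.$$

Apply part (b) to IEO. Unless IEO is already a penalized ETO rule, some penalty multiplies its chance of near-zero regret by $\kappa>1$, in the sense of Lemma 1. The factor is the same at almost every parameter. The penalty may depend on the cost and the sample size, but the data enter only through the likelihood.

## 5. Generalizations to Unbounded Parameter Sets

When $S(\Theta)=\infty$, total masses cannot be compared. The conclusion survives if the Shtarkov integral grows slowly. The proof adapts the method of Blyth (1951), with the logarithmic cutoff familiar from two-dimensional admissibility arguments (Brown 1971).

**Theorem 4 (Quadratic growth).** *Let $\Theta$ be closed and let a measurable $\hat\theta$ exist. Suppose that, for some $\delta,C>0$ and all $\theta$, $\xi$ and $r\ge1$,*
$$p_\theta(\xi)\le p_{\hat\theta}(\xi)\,e^{-\delta|\theta-\hat\theta|^2},\qquad S(\Theta\cap B(0,r))\le Cr^2 .$$
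*Then $\hat w\preceq\hat w^{ETO}$ implies $\hat w=\hat w^{ETO}$ almost surely.*

This covers the multi-product Gaussian newsvendor of ELZZ with $\Theta=\mathbb R$. The exponent $2$ cannot be replaced by $4$, by the four-dimensional example of Brown and Hwang (1989).

## 6. Examples

### 6.1. Reversal without Compactness

Let $z_1,\dots,z_n$ be i.i.d. $\mathcal N(\mu,\sigma^2)$, with $\theta=(\mu,\sigma)$ and $\Theta=\Omega=\mathbb R\times(0,\infty)$. Fix $N\ge2$ and let $Y$ be standard normal. Set
$$k=8\sqrt N,\qquad h(y)=y^2-\tfrac12(|y|-k)_+^2,\qquad \beta=1-\tfrac12\mathbb E(Y^2-k^2)_+ .$$
Consider the following cost, a variant of the location-scale criterion of Huber (1981):
$$c(w,z)=w_2\,h\!\left(\frac{z-w_1}{w_2}\right)+\beta w_2 .$$

**Theorem 5 (Reversal in a well-specified Gaussian model).** *This cost is convex in $w$, Assumptions 1 and 2 hold, and IEO equals SAA. For all $2\le n\le N$, all $\theta\in\Theta$ and all $t>0$,*
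$$F_\theta(t;\hat w^{IEO})>F_\theta(t;\hat w^{ETO}).$$

The margin is small, and the cost depends on $N$, so there is no conflict with (1).

Now restrict $\Theta$ to a compact rectangle. The likelihood and the empirical cost each have a single stationary point. Hence a restricted solution lies in the interior exactly when the unrestricted one does, and then the two coincide. So IEO still beats ETO at *every interior parameter*, for all small $t$. The loss guaranteed by Theorem 1 falls entirely on the boundary, a Lebesgue null set. This is why Lemma 1 must allow singular measures.

### 6.2. Reversal without Identification

The next example is modeled on Stein's example of a poor likelihood ratio test (Lehmann 1950).

**Proposition 2.** *For every odd $n$ and $\varepsilon\in(0,1/4)$, there is an i.i.d. problem with finite $\Theta$ and two decisions that satisfies Assumption 1 and parts 1 and 2 of Assumption 2, and has the following property. Under every $P_\theta$, IEO and SAA are optimal with probability at least $1-2\varepsilon$, while ETO is optimal with probability at most $2\varepsilon$.*

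## 7. Conclusions and Discussions

The ordering (1) need not hold in finite samples. Under our conditions, however, neither link can be strictly reversed at all parameters, and no rule can be placed strictly to the left of ETO.

The obstruction lies at small regret thresholds, and this is unavoidable. Consider a normal mean in $[-1,1]$ with regret $(w-\theta)^2$, and let $0<r<1$. Clipping ETO to $[-1+r,1-r]$ gives a different rule that is no worse at any threshold $t\ge r^2$. Our results therefore do not say that ETO is optimal for mean regret or for a fixed quantile. We leave open the best exponent in Theorem 4, and the case of infinite-dimensional models, where the differentiation theorem can fail.

## Appendix A. Technical Details

We use three published results.

**Lemma 2 (Besicovitch differentiation; Evans and Gariepy 1992, Sections 1.6–1.7).** *Let $\lambda,\eta$ be finite Borel measures on $\mathbb R^q$. Let $f$ be the density of the absolutely continuous part of $\eta$ with respect to $\lambda$. For $\lambda$-almost every $\theta$, all balls centered at $\theta$ have positive $\lambda$-measure, and*
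$$\big|\eta-f(\theta)\lambda\big|\big(B(\theta,r)\big)=o\big(\lambda(B(\theta,r))\big)\quad\text{as }r\downarrow0 .$$

**Lemma 3 (Minimax; Sion 1958).** *Let $\Gamma$ and $\mathcal F$ be convex subsets of topological vector spaces, with $\Gamma$ compact. If a real function $G$ is affine and continuous in each argument, then $\max_\Gamma\inf_{\mathcal F}G=\inf_{\mathcal F}\max_\Gamma G$.*

**Lemma 4 (Measurable maximum; Aliprantis and Border 2006, Theorem 18.19).** *A function that is measurable in $\xi$ and continuous in $\theta$ on a compact set has a measurable maximizer.*

Two further facts are used without comment. By right-continuity, the lower limit defining $\rho_{\hat w}$ can be taken over rational $t$, so $\rho_{\hat w}$ is Borel. Also, $\sup_\theta p_\theta$ is a supremum over a countable dense set. Hence an event is $Q$-null exactly when it is null under every $P_\theta$.

## Appendix B. Proofs

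### B.1. Proofs of Results in Section 4

**Proof of Lemma 1.**

**Step 1: Assigning a parameter to each decision.** Let $D(w)=d(w,M)$, and fix a dense sequence $(\theta_i)$ in $\Theta$. Define a Borel map $\tau:\Omega\to\Theta$ as follows. On $M$, let $\tau(w_\theta)=\theta$. If $D(w)>0$, let $\tau(w)$ be the first $\theta_i$ with $d(w,w_{\theta_i})\le2D(w)$. Elsewhere let $\tau=\theta_1$.

Fix $\theta$ and put $b=3a(\theta)^{-3/2}$. We claim that, for all small $t$, the inequality $R(w,\theta)\le t$ implies
$$D(w)\le b\sqrt t,\qquad |\tau(w)-\theta|\le b\sqrt t,\qquad\text{and either } w\in M\text{ or }D(w)>0. \tag{3}$$

Part 1 of Assumption 2 gives $d(w,w_\theta)\le\sqrt{t/a}$, which proves the first assertion. If $D(w)=0$, then $w$ is a limit of points $w_{\theta'}$ within $2\sqrt{t/a}$ of $w_\theta$. By part 3, these $\theta'$ lie in $\Theta\cap B(\theta,b\sqrt t)$, which is compact for small $t$. Hence $w\in M$, which proves the third assertion. In both cases $d(w_{\tau(w)},w_\theta)\le3\sqrt{t/a}$, and part 3 gives the second.

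Let $L_t=\{\theta'\in\Theta:R(w_{\theta'},\theta)\le t\}$. By (3) and part 2, for small $t$,
$$\Theta\cap B(\theta,\sqrt t/b)\subset L_t\subset B_t:=B(\theta,b\sqrt t). \tag{4}$$

**Step 2: Replacing probabilities by hit measures.** The relative interiors of countably many compact sets cover $\Theta$. So we may fix a compact $K\subset\Theta$ and consider only $\theta$ in its relative interior. Let $\lambda$ be the restriction of $H_2$ to $K$.

Let $\hat w$ be either rule, and put $T=\tau(\hat w)$ and $\bar p=\sup_{\theta'\in K}p_{\theta'}$. Define
$$e_j(\xi)=\sup_{\substack{\theta',\theta''\in K\\|\theta'-\theta''|<1/j}}|p_{\theta'}(\xi)-p_{\theta''}(\xi)|+\bar p(\xi)\,\mathbf 1\{0<D(\hat w)<1/j\},$$
$$\eta_j(A)=\int\mathbf 1\{T\in A\cap K\}\,e_j\,d\nu .$$
We have $e_j\le2\bar p$, and $e_j\to0$ pointwise by uniform continuity on $K$. Thus $\eta_j(K)\to0$. Let $f_j^*$ be the density of the absolutely continuous part of $\eta_j$ with respect to $\lambda$. Since $\int f_j^*\,d\lambda\le\eta_j(K)$, we get $\inf_jf_j^*=0$ $\lambda$-almost everywhere.

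Fix $j$, and take $t$ so small that (3) holds, $b\sqrt t<1/j$ and $\Theta\cap B_t\subset K$. Split the event $\{R(\hat w,\theta)\le t\}$ in two.

- The part with $\hat w\in M$ is $\{\hat w\in M,\ T\in L_t\}$. On it, $|p_\theta-p_T|\le e_j$.
- On the rest, (3) gives $T\in B_t$ and $0<D(\hat w)<1/j$. So $p_\theta\le e_j$ there.

Therefore
$$|F_\theta(t;\hat w)-H_{\hat w}(L_t)|\le\eta_j(B_t).$$
Divide by $\lambda(B_t)$, let $t\downarrow0$ using Lemma 2, and take the infimum over $j$. For $\lambda$-almost every $\theta$, the left side is $o(\lambda(B_t))$.

Since $L_t\subset B_t$, Lemma 2 also gives $H_1(L_t)=f(\theta)\lambda(L_t)+o(\lambda(B_t))$. Hence, for $\lambda$-almost every $\theta$,
$$F_\theta(t;\hat w_1)=f(\theta)\lambda(L_t)+o(\lambda(B_t)),\qquad F_\theta(t;\hat w_2)=\lambda(L_t)+o(\lambda(B_t)). \tag{5}$$

**Step 3: Choosing the scales.** Apply Lemma 2 with $\eta$ equal to Lebesgue measure on a bounded neighborhood of $K$. For $\lambda$-almost every $\theta$, there is $c_0>0$ with $\lambda(B(\theta,r))\ge c_0r^q$ for all small $r$. It follows that some sequence $r_i\downarrow0$ satisfies
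$$\lambda(B(\theta,b^2r_i))\le b^{2(q+1)}\lambda(B(\theta,r_i)). \tag{6}$$
Otherwise the reverse inequality would hold for all small radii. Iterating it would give $\lambda(B(\theta,r))=O(r^{q+1})$ along a geometric sequence, a contradiction.

Put $t_i=(br_i)^2$. By (4) and (6), $\lambda(B_{t_i})=O(\lambda(L_{t_i}))$ and $\lambda(L_{t_i})>0$. So (5) gives the stated convergence, and $F_\theta(t_i;\hat w_2)>0$ for large $i$. Monotonicity in $t$ gives positivity for all $t>0$.

If $H_2$ has a Lebesgue density, then $\lambda(B(\theta,r))/r^q$ has a finite positive limit for $\lambda$-almost every $\theta$. In that case (6) holds for all small radii.

Finally, if $\hat w_1\preceq\hat w_2$, then $f\ge1$ almost everywhere under $H_2$. Hence $H_1\ge H_2$. ∎

**Proof of Theorem 1.** The hit measure of ETO is $S(\Theta)\pi$. Apply Lemma 1 to $\hat w$ and ETO. It gives $\rho_{\hat w}\le f$ almost everywhere under $\pi$, so
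$$S(\Theta)\int\rho_{\hat w}\,d\pi\le S(\Theta)\int f\,d\pi\le H_{\hat w}(\Theta)=\int\mathbf 1\{\hat w\in M\}\,p_T\,d\nu .$$
This is the first inequality of (2). Under the stated absolute continuity, both steps are equalities. The random variable in (2) is at most one, and equals one $Q$-almost surely exactly when $\hat w$ is an ETO rule. ∎

**Proof of Corollary 1.** Theorem 1 applies by Assumption 1 and Lemma 4. It gives $\int\rho_{\hat w}\,d\pi<1$, so $\rho_{\hat w}<1$ on a set of positive $\pi$-measure. ∎

**Proof of Proposition 1.** The hypothesis gives part 2 of Assumption 2. It also gives $a_1>0$ with
$$R(w_{\theta'},\theta)\ge a_1\min\{1,|\theta'-\theta|^2\}\quad\text{for all }\theta' .$$
So $\theta\mapsto w_\theta$ is injective, and (a) follows.

In (b), part 1 is immediate. There are also $C,r_0>0$ with $R(w,\theta)\le C\,d(w,w_\theta)^2$ whenever $d(w,w_\theta)\le r_0$. Thus either $d(w_{\theta'},w_\theta)>r_0$, or $C\,d(w_{\theta'},w_\theta)^2\ge a_1\min\{1,|\theta'-\theta|^2\}$. This gives part 3. ∎

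**Proof of Theorem 2.** Let $T$ be the IEO parameter. For every compact $K\subset\Theta$,
$$H_{IEO}(K)-H_{SAA}(K)=\int\mathbf 1\{\hat w^{SAA}\notin M,\ T\in K\}\,p_T\,d\nu .$$
Lemma 1 makes the left side nonpositive. Since $p_T>0$ and $\Theta$ is $\sigma$-compact, $\hat w^{SAA}\in M$ almost surely. ∎

**Proof of Theorem 3.** For a weight $u$, put
$$\Phi(u)=\int\max_\theta u(\theta)p_\theta(\xi)\,\nu(d\xi).$$
The integrand is positive and integrable. Every rule satisfies
$$H_{\hat w}(u)\le\Phi(u), \tag{7}$$
with equality exactly when $\hat w$ is a penalized ETO rule with weight $u$. In that case $H_{\hat w}$ is concentrated on $\{u>0\}$.

For (a), we have $H_{\hat w}(u)\ge H_{\tilde w}(u)=\Phi(u)$, so equality holds in (7). The nonnegative measure $H_{\hat w}-H_{\tilde w}$ is concentrated on $\{u>0\}$ and integrates $u$ to zero. Hence it vanishes.

For (b), we argue as in Kantorovich duality. Write $H=H_{\hat w}$ and define
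$$\mathcal F=\{f\in C(\Theta):f\ge0,\ H(f)=1\},\qquad\kappa=\inf_{f\in\mathcal F}\Phi(f).$$
By (7), $1\le\kappa<\infty$.

**Step 1: A rule with hit measure at least $\kappa H$.** Regard $\ell=(p_\theta(\xi)/p_{\hat\theta}(\xi))_{\theta\in\Theta}$ as a random element of the Polish space $C(\Theta;[0,1])$ under $Q$. Let $\Gamma$ be the set of probability measures on $C(\Theta;[0,1])\times\Theta$ whose first marginal is the law of $\ell$. This set is convex, closed and tight, hence weakly compact.

By disintegration, each $\gamma\in\Gamma$ is the law of $(\ell,T)$ under $Q$ for some randomized estimator $T$. The rule $w_T$ has hit measure
$$H_\gamma(f)=S(\Theta)\int f(\theta)\,\ell(\theta)\,\gamma(d\ell,d\theta).$$
This is affine and continuous in each of $\gamma$ and $f\in C(\Theta)$. Lemma 4 gives $\max_\gamma H_\gamma(f)=\Phi(f)$. By Lemma 3, some $\gamma$ has $H_\gamma(f)\ge\kappa$ for all $f\in\mathcal F$. The corresponding rule $\tilde w$ satisfies $H_{\tilde w}\ge\kappa H$.

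**Step 2: An optimal weight.** Take $f_j\in\mathcal F$ with $\Phi(f_j)\to\kappa$. We have
$$\Phi(f_j)\ge\|f_j\|_\infty\int\min_\theta p_\theta\,d\nu,$$
and the integral is positive. So the $f_j$ are bounded by some $C$.

The sets $E_j=\{(\theta,y):0\le y\le f_j(\theta)\}$ are compact subsets of $\Theta\times[0,C]$. Along a subsequence they converge in Hausdorff distance to a compact set $E\supset\Theta\times\{0\}$. Let $u(\theta)=\max\{y:(\theta,y)\in E\}$.

The function $u$ is upper semicontinuous and $\limsup_jf_j\le u$. The reverse Fatou lemma gives $H(u)\ge1$, so $u$ is a weight. For each $\xi$, the maximum of the continuous function $y\,p_\theta(\xi)$ over $E_j$ converges to its maximum over $E$. Dominated convergence then gives $\Phi(u)=\kappa$.

**Step 3: Conclusion.** Combining the two steps,
$$\kappa=\Phi(u)\ge H_{\tilde w}(u)\ge\kappa H(u)\ge\kappa,$$
so equality holds throughout. Thus $\tilde w$ is a penalized ETO rule with weight $u$. The nonnegative measure $H_{\tilde w}-\kappa H$ is concentrated on $\{u>0\}$ and integrates $u$ to zero, so it vanishes. If $\kappa=1$, then $H(u)=\Phi(u)$, and $\hat w$ would be a penalized ETO rule. Hence $\kappa>1$. ∎

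### B.2. Proofs of Results in Section 5

**Proof of Theorem 4.** For $L\ge3$, let
$$g(\theta)=\left(1-\frac{\log\max\{1,|\theta|\}}{\log L}\right)_+,\qquad u=g^2 .$$
The function $u$ has compact support, so the integrals below are finite. Lemma 1 gives $H_{\hat w}(u)\ge H_{ETO}(u)$. Therefore
$$\int\Big[\max_\theta u(\theta)p_\theta-\mathbf 1\{\hat w\in M\}\,u(T)p_T\Big]d\nu\le\int\Delta_L\,d\nu,$$
where $\Delta_L=\max_\theta u(\theta)p_\theta-u(\hat\theta)p_{\hat\theta}$.

The left integrand is nonnegative and tends to $p_{\hat\theta}-\mathbf 1\{\hat w\in M\}p_T$ as $L\to\infty$. The likelihood has a unique maximizer wherever $p_{\hat\theta}>0$. By Fatou's lemma, it thus suffices to show that $\int\Delta_L\,d\nu\to0$.

Put $s=|\theta-\hat\theta|$, $A=\max\{1,|\hat\theta|\}$ and $A'=\max\{1,|\theta|\}$. Since $A\le A'+s\le A'(1+s)$, we have $\log(A/A')\le s/A'\le s(1+s)/A$. Hence
$$g(\theta)\le g(\hat\theta)+\epsilon s(1+s),\qquad\epsilon=\frac1{A\log L}.$$
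By the Cauchy–Schwarz inequality,
$$u(\theta)e^{-\delta s^2}\le\Big(u(\hat\theta)+\tfrac2\delta\epsilon^2(1+s)^2\Big)\Big(1+\tfrac\delta2s^2\Big)e^{-\delta s^2}\le u(\hat\theta)+C_\delta\,\epsilon^2,$$
where $C_\delta$ depends only on $\delta$. So $\Delta_L\le C_\delta\epsilon^2p_{\hat\theta}$.

We have $H_{ETO}(B(0,r))\le Cr^2$ for $r\ge1$. Each dyadic shell of values of $\hat\theta$ therefore contributes $O(1/\log^2L)$ to $\int\Delta_L\,d\nu$. The region $|\hat\theta|\le2L$ contributes $O(1/\log L)$ in total.

If $|\hat\theta|>2L$, then $u(\theta)>0$ forces $s\ge|\hat\theta|/2$. This region contributes at most $\int_{|\theta|>2L}e^{-\delta|\theta|^2/4}\,dH_{ETO}$, which also tends to zero. ∎

### B.3. Proofs of Results in Section 6

**Proof of Theorem 5.**

**Step 1: The oracle problem.** The function $h$ is continuously differentiable, with $h''\in\{1,2\}$ away from $\pm k$. Its perspective is convex, so $c(\cdot,z)$ is convex. Put
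$$\chi(y)=yh'(y)-h(y)=y^2-\tfrac12(y^2-k^2)_+ .$$
This function is even and increasing in $|y|$, and $\beta=\mathbb E\chi(Y)$.

We have $v(w,\theta)=\sigma V\big((w_1-\mu)/\sigma,\ w_2/\sigma\big)$, where
$$V(x,s)=s\,\mathbb E h\!\left(\frac{Y-x}s\right)+\beta s,\qquad\partial_sV(x,s)=\beta-\mathbb E\chi\!\left(\frac{Y-x}s\right).$$
At $(0,1)$ the gradient of $V$ vanishes, and its Hessian is $\mathbb E[h''(Y)(1,Y)^\top(1,Y)]\ge I$. Thus $w_\theta=\theta$, so $M=\Omega$ and IEO equals SAA. By convexity the minimum is regular, and Proposition 1 gives Assumption 2. Assumption 1 holds for Gaussian densities.

**Step 2: The two rules.** ETO returns $(\bar z,\hat\sigma)$, where $\hat\sigma^2=\frac1n\sum_i(z_i-\bar z)^2$ is almost surely positive. At the point $(\bar z,\hat\sigma/\sqrt\beta)$, the standardized residuals $y_i=\sqrt\beta(z_i-\bar z)/\hat\sigma$ satisfy $|y_i|\le\sqrt n<k$. Hence $\sum_ih'(y_i)=0$ and $\frac1n\sum_i\chi(y_i)=\beta$.

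So this point is stationary for the convex empirical cost. The Hessian there is a positive multiple of $\mathrm{diag}(1,\beta)$. It is therefore the unique IEO solution.

It remains to show that $F_\theta(t;(\bar z,\alpha\hat\sigma))$ is strictly increasing in $\alpha\in[1,\beta^{-1/2}]$. The inequality $(x-y)_+\le x^2/(4y)$ for $y>0$ gives $1-\frac1{2N}\le\beta<1$. So on this range of $\alpha$,
$$\gamma:=\alpha^2\,\frac{n-1}n\le\frac{1-1/N}{1-1/(2N)}\le1-\frac1{2N}.$$

**Step 3: A pointwise inequality.** We claim that
$$s-\gamma/s>\partial_sV(x,s)\quad\text{for all }x\in\mathbb R,\ s>0. \tag{8}$$
Since $|Y-x|\succeq_{st}|Y|$ and $\beta<1$,
$$\partial_sV(x,s)\le1-\frac1{s^2}+\frac{\mathbb E(Y^2-k^2s^2)_+}{2s^2}.$$
After multiplying by $s^2$, it suffices to prove
$$(s-1)^2(s+1)+(1-\gamma)s>\tfrac12\mathbb E(Y^2-k^2s^2)_+ .$$
For $s\le1/4$, the left side is at least $9/16$ and the right side is at most $1/2$. For $s\ge1/4$, the left side is at least $1/(8N)$ and the right side is at most $3/(8k^2s^2)\le3/(32N)$. This proves (8).

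**Step 4: Comparing distributions.** The variables $X=(\bar z-\mu)/\sigma$ and $U=\hat\sigma/\sigma$ are independent, and $U$ has density proportional to $s^{n-2}e^{-ns^2/2}$. The regret of $(\bar z,\alpha\hat\sigma)$ is $\sigma[V(X,\alpha U)-V(0,1)]$.

Condition on $X=x$. The function $V(x,\cdot)$ is convex. It tends to infinity at $0$ and at $\infty$, because $h(y)\ge y^2/2$. So the set of $s$ with $\sigma[V(x,s)-V(0,1)]\le t$ is empty or an interval $[s_-,s_+]$ with $V(x,s_-)=V(x,s_+)$.

Suppose that $s_-<s_+$. The derivative of $\mathbb P(s_-\le\alpha U\le s_+)$ in $\alpha$ is a positive multiple of $\psi(s_-)-\psi(s_+)$, where $\psi(s)=s^{n-1}e^{-ns^2/(2\alpha^2)}$. By (8),
$$\log\frac{\psi(s_-)}{\psi(s_+)}=\frac n{\alpha^2}\int_{s_-}^{s_+}\Big(s-\frac\gamma s\Big)ds>\frac n{\alpha^2}\big[V(x,s_+)-V(x,s_-)\big]=0 .$$
The conditional probability is thus strictly increasing in $\alpha$. In the remaining cases it is zero for all $\alpha$. Since $t>0$, we have $s_-<s_+$ for all $x$ near $0$. Integrating over $X$ completes the proof. ∎

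**Proof of Proposition 2.** Choose an integer $J>n/\varepsilon$. An observation is a pair $z=(y,j)\in\{0,1\}\times\{1,\dots,J\}$. A parameter is a pair $\theta=(i,A)$, where $i\in\{0,1\}$ and $A\subset\{1,\dots,J\}$ has $n$ elements. We identify these finitely many parameters with distinct integers. Let
$$P_\theta(y,j)=\begin{cases}(1-\varepsilon)/J,&y=i,\\ \varepsilon/n,&y\ne i,\ j\in A,\\0,&\text{otherwise.}\end{cases}$$
Take $\Omega=\{0,1\}$ and $c(w,z)=\mathbf 1\{w\ne y\}$. Then $w_\theta=i$ and $R(w,\theta)=(1-2\varepsilon)\mathbf 1\{w\ne i\}$, so the stated assumptions hold.

Let $n_i$ be the number of observations with $y=i$. The set $A$ can be chosen to contain every observed $j$. Hence the likelihood maximized over $A$ equals
$$\big((1-\varepsilon)/J\big)^{n_i}(\varepsilon/n)^{n-n_i},$$
which is strictly decreasing in $n_i$. So ETO chooses the minority value of $y$, while IEO and SAA choose the majority value. By Markov's inequality, the majority value is wrong with probability at most $2\varepsilon$. ∎
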